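# On the Best Safety Factor for Structured Chance-Constrained Linear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ben-Tal–Nemirovski approximation of a chance-constrained linear matrix inequality (LMI) contains a safety factor. This factor must grow with the matrix size when the perturbation matrices are diagonal, and it can be kept bounded when they are of arrow type. We ask how large it has to be when the perturbation matrices range over an arbitrary linear space $\mathcal L$ and the nominal matrix is unrestricted. For Gaussian perturbations we give a formula that is correct within an *additive* absolute constant, for every $\mathcal L$ and every tolerance $\epsilon\le1/2$. The formula depends on $\mathcal L$ only through a sequence of integers, and a randomized algorithm evaluates it to the same accuracy in polynomially many real arithmetic operations. To this accuracy, the worst case is always a system of scalar inequalities contained in the LMI. For bounded perturbations we find the factor within a multiplicative absolute constant. In particular, the factor is bounded on a family of spaces exactly when these lie in sums of boundedly many arrow structures.

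*Key words:* chance constraints; linear matrix inequalities; noncommutative Khintchine inequality; spaces of matrices

*MSC2020 subject classification:* Primary: 90C15, 90C22; secondary: 60B20, 15A69

## 1. Introduction

The subject of this paper is the chance-constrained LMI

$$\mathrm{Prob}\Big\{\mathcal A_0[x]+\sum_{l=1}^d\zeta_l\mathcal A_l[x]\succeq0\Big\}\ge1-\epsilon, \tag{1}$$

where the matrices $\mathcal A_l[x]$ lie in the space $\mathbf S^n$ of real symmetric $n\times n$ matrices and are affine in the decision vector $x$. The perturbations $\zeta_l$ are independent, and are either standard Gaussian or zero mean with values in $[-1,1]$. Ben-Tal and Nemirovski [3] replace (1) with the explicit LMI

$$\mathrm{Arrow}(\Upsilon^{-1}\mathcal A_0[x],\mathcal A_1[x],\dots,\mathcal A_d[x])\succeq0,\qquad 
\mathrm{Arrow}(B_0,\dots,B_d):=\begin{bmatrix}B_0&B_1&\cdots&B_d\\ B_1&B_0&&\\ \vdots&&\ddots&\\ B_d&&&B_0\end{bmatrix}. \tag{2}$$

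Every solution of (2) satisfies (1), provided that the *safety factor* $\Upsilon$ makes the implication

$$\mathrm{Arrow}(B_0,\dots,B_d)\succeq0\ \Rightarrow\ \mathrm{Prob}\Big\{-\Upsilon B_0\preceq\sum_{l=1}^d\zeta_lB_l\preceq\Upsilon B_0\Big\}\ge1-\epsilon \tag{3}$$

true for the matrices that can occur in the problem. A smaller factor gives a less conservative approximation.

Two structures are examined in [3, §4], with opposite outcomes. For diagonal $B_1,\dots,B_d$, which arise in linear programming, $\Upsilon$ has to be of order $\sqrt{\ln(n/\epsilon)}$. For the *arrow* matrices

$$B_l=ef_l^T+f_le^T+\lambda_lG, \tag{4}$$

which arise in conic quadratic programming, a factor of order $\sqrt{\ln(1/\epsilon)}$ suffices for all $n$ and all $B_0$. In each case the perturbation matrices range over a linear space. This suggests the following question, which does not appear to have been considered.

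*Given an arbitrary linear space $\mathcal L\subset\mathbf S^n$, what is the smallest $\Upsilon$ for which (3) holds whenever $B_1,\dots,B_d\in\mathcal L$?*

The known general results give upper bounds. So [13] obtained the order $\sqrt{\ln(n/\epsilon)}$ from the noncommutative Khintchine inequality, and the inequalities of Oliveira [10] and Tropp [14] give $\sqrt{2\ln(2n/\epsilon)}$. In bounds such as those of Minsker [9], $n$ is replaced with the effective rank of the variance matrix. Bandeira, Boedihardjo, and van Handel [1] remove the logarithm for sufficiently noncommutative coefficients. Recently Bandeira et al. [2] proved that a Gaussian series $X=\sum_l\zeta_lB_l$ satisfies $\mathbf E\|X\|\le2\sigma+6\kappa\sqrt{\ln n}$, where $\sigma^2=\|\sum_lB_l^2\|$ and the parameter $\kappa\le\sigma$ equals $\sigma$ for commuting coefficients. These refinements can be very accurate for an individual series, but they do not identify the worst case of a structure. Each of them grows with $n$ already for $d=1$ and $B_0=B_1=I$, which is an instance of (4).

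We answer the question for every $\mathcal L$. Let $c_m$ be the least number of rows and matching columns that have to be deleted, after a change of basis, for the remaining parts of the matrices of $\mathcal L$ to span a space of dimension less than $m$. For Gaussian perturbations and $\epsilon=1/2$, the best factor differs from

$$\max_{1\le m\le\dim\mathcal L}\sqrt{m\big(1-c_m^{-2/m}\big)} \tag{5}$$

by at most an absolute constant. Theorem 2.1 gives an equally accurate formula for all $\epsilon\le1/2$.

Section 2 states the results and the plan of the proof. The upper bound is proved in §3, and the lower bound and the algorithm are in §4. Section 5 treats bounded perturbations and several particular structures, and §6 compares numerical values in the arrow case. Three scalar estimates are proved in the appendix.

## 2. Setting, results, strategy

Throughout, $\mathcal L\subset\mathbf S^n$ is a linear space of dimension $D\ge1$, and $0<\epsilon\le1/2$. We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $O(1)$ for positive absolute constants. For a random variable $Z$ we set $q_\epsilon(Z)=\min\{t:\mathrm{Prob}\{Z>t\}\le\epsilon\}$. As in [3], $\mathrm{ErfInv}(\epsilon)$ denotes this quantile for $Z\sim\mathcal N(0,1)$.

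**Definition 2.1.** The *best safety factor* $\Upsilon_{\mathcal L}(\epsilon)$ is the smallest $\Upsilon\geq 0$ such that (3) holds for all $d$, all $B_0\in\mathbf S^n$, all $B_1,\dots,B_d\in\mathcal L$, and $\zeta\sim\mathcal N(0,I_d)$. The factor $\Upsilon^{\rm b}_{\mathcal L}(\epsilon)$ is defined in the same way, with $\zeta$ ranging over all vectors with independent zero mean entries in $[-1,1]$.

Note that $B_0$ is unrestricted, as in the arrow theorem of [3]. If $B_0$ is restricted as well, our upper bounds remain valid but the lower bounds may fail; see §5.4.

**Definition 2.2.** For a subspace $E\subset\mathbf R^n$, let $\mathcal L|_E$ be the space of restrictions to $E$ of the quadratic forms $v^TBv$, $B\in\mathcal L$. The *widths* of $\mathcal L$ are

$$c_m=\min\{\operatorname{codim}E:\ \dim\mathcal L|_E<m\},\qquad m=1,2,\dots$$

Thus $c_1\ge\dots\ge c_D\ge1$, and $c_m=0$ for $m>D$. A form vanishes on $\{e_1,\dots,e_c\}^\perp$ exactly when its matrix can be written as $\sum_i(e_if_i^T+f_ie_i^T)$. Hence $c_{k+1}\le c$ means that there are fixed $e_1,\dots,e_c\in\mathbf R^n$ and $G_1,\dots,G_k\in\mathbf S^n$ such that every $B\in\mathcal L$ has the form

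$$B=\sum_{i=1}^c(e_if_i^T+f_ie_i^T)+\sum_{j=1}^k\lambda_jG_j. \tag{6}$$

The arrow structure (4) is the case $c=k=1$.

Let $\phi(s)=s-1-\ln s$. For an integer $m\ge1$, let $\beta_m>1$ solve $m\phi(\beta_m)=2\ln(1/\epsilon)$. For $N\ge1$ put

$$w(m,N,\epsilon)=\begin{cases}\sqrt{m\beta_m(1-N^{-2/m})},&\beta_m\le N^{2/m},\\[2pt] \sqrt{2\ln(N/\epsilon)},&\beta_m>N^{2/m}.\end{cases} \tag{7}$$

**Theorem 2.1.** *Let $N_m=c_m$ or, more generally, let $N_1\ge\dots\ge N_D$ be integers with*

$$c_m\le N_m\le6m^2c_m. \tag{8}$$

*Set $W=\max_{1\le m\le D}w(m,N_m,\epsilon)$. Then*

$$W-O(1)\ \le\ \Upsilon_{\mathcal L}(\epsilon)\ \le\ \max\{W,24\}+17. \tag{9}$$

The freedom in (8) makes the formula computable; see Proposition 4.1. We have not tried to optimize the constants in (9).

**Corollary 2.1.** (i) *$\Upsilon_{\mathcal L}(1/2)$ differs from (5) by at most $O(1)$.*

(ii) *Let $h(\mathcal L)$ be the minimum of $k+\ln(1+c)$ over all representations (6) of $\mathcal L$. Both $\Upsilon_{\mathcal L}(\epsilon)$ and $\Upsilon^{\rm b}_{\mathcal L}(\epsilon)$ are within absolute constant factors of*

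$$\sqrt{h(\mathcal L)}+\sqrt{\ln(1/\epsilon)}.$$

(iii) *For fixed $\epsilon$, either factor is bounded on a family of spaces if and only if all these spaces admit representations (6) with uniformly bounded $c$ and $k$.*

### 2.1. The strategy

Call $(C_1,\dots,C_d)$ a *normalized restriction* of $\mathcal L$ if

$$C_l=V^TB_lV,\qquad B_l\in\mathcal L,\qquad\sum_lC_l^2\preceq I,$$

where $V$ is any matrix with $n$ rows. We first eliminate $B_0$.

**Lemma 2.1.** *$\Upsilon_{\mathcal L}(\epsilon)$ is the supremum of $q_\epsilon(\|\sum_l\zeta_lC_l\|)$ over all normalized restrictions of $\mathcal L$. The same holds for $\Upsilon^{\rm b}_{\mathcal L}(\epsilon)$, with the supremum taken over the admissible distributions as well.*

*Proof.* Let $\mathrm{Arrow}(B_0,\dots,B_d)\succeq0$. Then $B_0\succeq0$ and $\ker B_0\subset\ker B_l$ for all $l$, and we may assume $B_0\ne0$. Choose $V$ whose columns span the range of $B_0$, with $V^TB_0V=I$. By the Schur complement lemma, the matrices $C_l=V^TB_lV$ form a normalized restriction. The event in (3) is $\|\sum_l\zeta_lC_l\|\le\Upsilon$.

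Conversely, take a nonzero normalized restriction. Passing to $(\ker V)^\perp$, we may assume that $V$ has independent columns. Complete it to an invertible matrix $[V,V']$ and put $U=[V,\delta V']$, $\delta>0$. The number

$$\sigma_\delta=\max\Big\{1,\big\|\textstyle\sum_l(U^TB_lU)^2\big\|^{1/2}\Big\}$$

tends to $1$ as $\delta\to0$, and $B_0=\sigma_\delta(UU^T)^{-1}$ satisfies the premise of (3). Since $C_l$ is a principal submatrix of $U^TB_lU$, the event in (3) implies $\|\sum_l\zeta_lC_l\|\le\sigma_\delta\Upsilon$. Let $\delta\to0$. □

The number $w(m,N,\epsilon)$ is, approximately, the largest possible quantile of $\max_{\nu\le N}|\theta_\nu^Tg|$, where $g\sim\mathcal N(0,I_m)$ and the $\theta_\nu$ are unit vectors. The term $N^{-2/m}$ is Shannon's distortion-rate function for a Gaussian source [12]. For the lower bound, we show that $\mathcal L$ has a diagonal normalized restriction carrying any prescribed $c_m/\mathrm{poly}(m)$ directions in $\mathbf R^m$. For the upper bound, we build the random matrix layer by layer, so that the $m$th layer adds at most $c_m$ rows and the matrix built so far depends on at most $m$ Gaussian variables. A large norm has to appear at some layer, and we bound the probability that it appears at layer $m$ in terms of $m$ and $c_m$ alone.

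### 2.2. Preliminaries

If $\sum_lC_l^2\preceq I$, the Cauchy inequality gives

$$\Big\|\sum_lu_lC_l\Big\|\le|u|. \tag{10}$$

Hence $\|\sum_l\zeta_lC_l\|$ is a 1-Lipschitz function of $\zeta$. For every 1-Lipschitz function $Z$ of a standard Gaussian vector,

$$\mathrm{Prob}\{Z>q_\epsilon(Z)+a\}\le\mathrm{Prob}\{\mathcal N(0,1)>\mathrm{ErfInv}(\epsilon)+a\}\le\epsilon\, e^{-a\sqrt{2/\pi}},\qquad a\ge0. \tag{11}$$

The first inequality is Gaussian isoperimetry (Borell [4]). The second holds because the normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$.

In particular, little is lost by making (3) two-sided. For Gaussian $\zeta$ and $\epsilon\le1/4$, symmetry shows that the best factor for the one-sided event in (1) lies between $\Upsilon_{\mathcal L}(2\epsilon)$ and $\Upsilon_{\mathcal L}(\epsilon)$. By (11), these differ by at most 1.

The following properties of $w$ are verified in the appendix.

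**Lemma 2.2.** *Let $w=w(m,N,\epsilon)$, $\tau=\min\{1,\beta_mN^{-2/m}\}$, and $w_0=\sqrt{m(1-N^{-2/m})}$. Then:*

(i) *$w^2+m\phi(\tau)=2\ln(N/\epsilon)$.*

(ii) *$m\le w^2+m\tau\le m\beta_m$, with equality on the right when $\tau<1$.*

(iii) *The nonnegative number $2\ln(N/\epsilon)-w^2$ is at most $2\ln^2(N)/m$. If $m\ge2w^2$, it is also at most $w^4/m$.*

(iv) *$w_0\le w\le w_0+\sqrt{2\ln(1/\epsilon)}$.*

## 3. Bounding the safety factor from above

### 3.1. Two probability estimates

The *compression* of a symmetric operator to a subspace is the operator whose quadratic form is the restriction of the original form. Our first estimate says that a few additional rows and columns are unlikely to be responsible for a large norm, however large the matrix is.

**Lemma 3.1.** *Let $C_1,\dots,C_m$ be symmetric operators on a Euclidean space with $\sum_jC_j^2\preceq I$. Let $X=\sum_jg_jC_j$ with $g\sim\mathcal N(0,I_m)$, and let $X'$ be the compression of $X$ to a fixed subspace of codimension at most $N$. For $t>0$ and $0<\eta\le1$, consider the event*

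$$\mathcal E=\{\|X\|>t,\ \|X'\|\le(1-\eta)\|X\|\}.$$

*Then, for all $R>0$ and $0<\tau\le1$,*

$$\begin{aligned}&\text{(a)}\quad\mathrm{Prob}(\mathcal E)\le2N(1+\eta^{-2})e^{-t^2/2},\\ &\text{(b)}\quad\mathrm{Prob}(\mathcal E\cap\{|g|^2\le R\})\le2N(1+\eta^{-2})\,\tau^{m/2}\exp\Big\{-\frac{t^2-(1-\tau)R}{2\tau}\Big\}.\end{aligned} \tag{12}$$

*Proof.* $1^0$. We have

$$\mathbf E\cosh(\alpha X)\preceq e^{\alpha^2/2}I,\qquad\alpha\in\mathbf R. \tag{13}$$

This follows from the pairing bound of Buchholz [6], whose short proof we recall. By Wick's formula, $\mathbf EX^{2r}$ is the sum over the $(2r-1)!!$ pairings of $\{1,\dots,2r\}$ of the operators $\sum C_{j_1}\cdots C_{j_{2r}}$, where paired indices are equal and are summed over. Each such operator is a product of $2r$ contractions. Indeed, read it from right to left. At the first member of a pair, apply $v\mapsto\sum_je_j\otimes C_jv$, where the $e_j$ are the standard basis vectors; this creates a new tensor factor $\mathbf R^m$. At the second member, apply the adjoint map to that factor. Thus $\mathbf EX^{2r}\preceq(2r-1)!!\,I$, and (13) follows.

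$2^0$. Let $P$ be the orthogonal projector onto the orthogonal complement of the given subspace, so that $\operatorname{Tr}P\le N$. On $\mathcal E$, take a unit vector $v$ with $Xv=\pm\|X\|v$, and write $v=u+z$ with $z=Pv$. Then

$$\pm\|X\|u-X'u=(I-P)Xz.$$

Taking norms gives $\eta|u|\le|z|$, that is, $|z|^2\ge(1+\eta^{-2})^{-1}$. Therefore, for $\alpha>0$,

$$\mathbf 1_{\mathcal E}\le2(1+\eta^{-2})e^{-\alpha t}\operatorname{Tr}(P\cosh(\alpha X)). \tag{14}$$

$3^0$. Taking expectations in (14) with $\alpha=t$ gives (a). For (b), multiply (14) by the inequality

$$\mathbf 1_{\{|g|^2\le R\}}\le\exp\{(\tau^{-1}-1)(R-|g|^2)/2\},$$

and use the identity $\mathbf E[e^{-(\tau^{-1}-1)|g|^2/2}f(g)]=\tau^{m/2}\mathbf Ef(\sqrt\tau g)$ together with (13). The probability in (b) is then at most

$$2N(1+\eta^{-2})\tau^{m/2}\exp\{-\alpha t+\alpha^2\tau/2+(\tau^{-1}-1)R/2\}.$$

Set $\alpha=t/\tau$. □

We also need to control the Gaussian radii of all layers at once. A plain union bound would spoil the additive constant in (9). The next lemma avoids this by the mixture martingale method of Robbins [11]; its proof is in the appendix.

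**Lemma 3.2.** *Let $g_1,g_2,\dots$ be independent $\mathcal N(0,1)$ variables, $R_m=g_1^2+\dots+g_m^2$, $\bar W\ge24$, and $\varkappa=24/\bar W$. With probability at least $1-\epsilon/2$,*

$$R_m\le(1+\varkappa)\max\{m\beta_m,\bar W^2\}\quad\text{for all }m\ge1. \tag{15}$$

### 3.2. Proof of the upper bound in Theorem 2.1

Set

$$\bar W=\max\{W,24\},\quad\varkappa=\frac{24}{\bar W},\quad M=\lceil\bar W^4\rceil,\quad\eta=\frac1{\bar W(M+1)},\quad t^2=(1+\varkappa)\bar W^2+6\bar W.$$

Let $C_l=V^TB_lV$ be a normalized restriction acting on a space $F$, and let $X=\sum_l\zeta_lC_l$. Adding zero matrices, we may assume $d\ge M$.

$1^0$. *The layers.* Take preimages under $V$ of optimal subspaces in Definition 2.2. This gives subspaces $E_m\subset F$ of codimension at most $c_m$, on which the forms $C_l$ span a space of dimension less than $m$. Define

$$F_{M+1}=F,\qquad F_{m-1}=F_m\cap E_m\quad(m=M+1,\dots,1),$$

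and let $X_m$ be the compression of $X$ to $F_m$. The codimension of $F_{m-1}$ in $F_m$ is at most $c_m$.

For $0\le m\le M$ we have $F_m\subset E_{m+1}$, so the linear map $\zeta\mapsto X_m$ has rank at most $m$. The kernels of these maps decrease with $m$. Hence there are orthonormal coordinates $g_1,\dots,g_d$ of $\zeta$ in which $X_m$ depends only on $g_1,\dots,g_m$, for every $m\le M$. In particular, $X_0=0$.

Both an orthogonal change of coordinates and a compression preserve the condition $\sum_lC_l^2\preceq I$. Thus Lemma 3.1 applies to each pair $X_m,X_{m-1}$, and (10) gives $\|X_m\|^2\le R_m$ for $m\le M$.

$2^0$. *The first large layer.* Let $t_m=t(1-\eta)^{-m}$. Suppose that $\|X\|>t_{M+1}$, and take the first $m$ with $\|X_m\|>t_m$. Then the event

$$\mathcal E_m=\{\|X_m\|>t,\ \|X_{m-1}\|\le(1-\eta)\|X_m\|\}$$

occurs. This event is empty for $m>D$, since then $F_{m-1}=F_m$. Let $\mathcal G$ be the event (15). We claim that

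$$\mathrm{Prob}(\mathcal E_m\cap\mathcal G)\le2(1+\eta^{-2})\,\epsilon\, e^{-3\bar W},\qquad1\le m\le\min\{D,M+1\}. \tag{16}$$

Let $w\le\bar W$ and $\tau$ be as in Lemma 2.2 with $N=N_m$. There are three cases.

If $m=M+1$, Lemma 2.2(iii) gives $2\ln(N_m/\epsilon)\le\bar W^2+1$, and (16) follows from (12a).

If $m\le M$ and $\tau=1$, then $2\ln(N_m/\epsilon)=w^2\le\bar W^2$, and (12a) again suffices.

Finally, let $m\le M$ and $\tau<1$. On $\mathcal E_m$ we have $R_m>t^2>(1+\varkappa)\bar W^2$. On $\mathcal E_m\cap\mathcal G$, therefore,

$$R_m\le R:=(1+\varkappa)m\beta_m=(1+\varkappa)(w^2+m\tau).$$

Since $t^2\ge(1+\varkappa)w^2+6\bar W$ and $w^2+m\tau\ge m$,

$$t^2-(1-\tau)R\ \ge\ (1+\varkappa)\tau(w^2+m\tau-m)+6\bar W\ \ge\ \tau(w^2+m\tau-m+6\bar W).$$

By (12b), the probability in (16) is at most

$$2N_m(1+\eta^{-2})\exp\{-(w^2+m\phi(\tau))/2-3\bar W\}.$$

By Lemma 2.2(i), this equals the right-hand side of (16).

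$3^0$. *Summation.* We have $M+1\le2\bar W^4$ and $1+\eta^{-2}\le5\bar W^{10}$. Since $\bar W\ge24$, Lemma 3.2 and (16) give

$$\mathrm{Prob}\{\|X\|>t_{M+1}\}\le\epsilon/2+20\bar W^{14}e^{-3\bar W}\epsilon\le\epsilon.$$

Moreover, $t\le\bar W+15$ and $(1-\eta)^{M+1}\ge1-1/\bar W$, so that $t_{M+1}\le\bar W+17$. Lemma 2.1 completes the proof. □

## 4. Bounding the safety factor from below

We prove the lower bound in a stronger form.

**Theorem 4.1.** *In the setting of Theorem 2.1, $\mathcal L$ has a normalized restriction $(C_1,\dots,C_m)$ consisting of diagonal matrices such that, for $g\sim\mathcal N(0,I_m)$,*

$$q_\epsilon\Big(\Big\|\sum_jg_jC_j\Big\|\Big)\ge W-O(1).$$

In §§4.1–4.2 we fix $m\le D$. For $A_1,\dots,A_m\in\mathcal L$ and $u\in\mathbf R^m$, we write $A(u)=\sum_ju_jA_j$.

### 4.1. Diagonalization and computation of the widths

The first lemma rests on the tangent space argument that Cohen and Moshkovitz [7] used to bound the slice rank of a tensor. We need a real version for generic tuples.

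**Lemma 4.1.** *For almost every $(A_1,\dots,A_m)\in\mathcal L^m$, all $u\ne0$ satisfy $\dim\mathcal L|_{\ker A(u)}<m$, and hence $\operatorname{rank}A(u)\ge c_m$.*

*Proof.* Let $\mathcal Z=\{A\in\mathcal L:\dim\mathcal L|_{\ker A}\ge m\}$, and let $\bar A\in\mathcal Z$ have rank $r$. Write matrices as $A=\begin{bmatrix}P&Q\\Q^T&R\end{bmatrix}$ with respect to the range and the kernel of $\bar A$. Near $\bar A$, every matrix of rank $r$ satisfies $R-Q^TP^{-1}Q=0$. The differential of the left-hand side at $\bar A$ is the restriction to $\ker\bar A$, and it has rank at least $m$ on $\mathcal L$. By the implicit function theorem, the rank $r$ matrices of $\mathcal L$ near $\bar A$ lie in a smooth manifold of dimension $D-m$. Taking a countable subcover for each $r$, we cover $\mathcal Z$ by countably many such manifolds.

Suppose that $A(u)\in\mathcal Z$ for some $u\ne0$. After scaling, $u_j=1$ for some $j$. The tuple is then a smooth function of $A(u)\in\mathcal Z$ and of the $A_i,u_i$ with $i\ne j$. The number of parameters is

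$$(D-m)+(m-1)D+(m-1)=mD-1,$$

so these tuples form a null set. □

That spaces of high rank matrices have large diagonal restrictions is a familiar principle; see Briët et al. [5, §3.1.1]. The scheme below, greedy orthogonalization followed by nonnegative combinations, goes back to the construction of error-correcting codes by Knill, Laflamme, and Viola [8]. Our additional task is to prescribe the diagonal entries.

**Diagonalization procedure.** Given $A_1,\dots,A_m$, we maintain a list of vectors $v_1,\dots,v_T$, initially empty, with $v_i^TA_jv_{i'}=0$ for all $j$ and all $i\ne i'$. Their *values*

$$a_i=(v_i^TA_jv_i)_{j=1}^m\in\mathbf R^m$$

are divided into consecutive groups of $m$. Each complete group is a basis of $\mathbf R^m$. The last group is incomplete, possibly empty, and linearly independent. One step is as follows.

1. Form $E=\{v:v^TA_jv_i=0\text{ for all }i,j\}$. Choose $u\ne0$ orthogonal to the values in the incomplete group.
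2. If there is $v\in E$ with $v^TA(u)v\ne0$, append it to the list. Otherwise, stop.

An appended value is not orthogonal to $u$, so the stated properties are preserved. The $v_i$ are linearly independent, because $\sum_i\alpha_iv_i=0$ implies $\alpha_ia_i=0$ for each $i$. Hence the procedure stops with $T\le n$.

Let $p=\lfloor T/m\rfloor$ be the final number of complete groups. A form vanishing on a subspace of codimension $c$ has rank at most $2c$. The final $A(u)$ vanishes on $E$, whose codimension is at most $mT$. For a tuple as in Lemma 4.1, therefore,

$$c_m\le\operatorname{rank}A(u)\le2mT<2m^2(p+1). \tag{17}$$

**Proposition 4.1.** *Given a basis of $\mathcal L$, integers $N_1\ge\dots\ge N_D$ satisfying (8) can be found with probability one, using a number of Gaussian samples, real arithmetic operations, and comparisons that is polynomial in $n$.*

*Proof.* For each $m\le D$, run the procedure on $m$ independent Gaussian combinations of the basis matrices, and let $r_m$ be the rank of the final $A(u)$. Each step is linear algebra: a suitable $v$, if one exists, is found among the vectors of a basis of $E$ and their pairwise sums.

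For every $u'\ne0$, at least $p$ of the numbers $a_i^Tu'$ are nonzero, so $\operatorname{rank}A(u')\ge p$. By Definition 2.2, some $A(u')$ with $u'\neq0$ vanishes on a subspace of codimension $c_m$. Hence $p\le2c_m$, and (17) gives $c_m\le r_m\le6m^2c_m$ with probability one. Set $N_m=\min_{j\le m}r_j$. □

### 4.2. Prescribing the diagonal

**Proposition 4.2.** *Let $K=\lceil c_m/(6m^4)\rceil$, and let $\theta_1,\dots,\theta_K$ be any unit vectors in $\mathbf R^m$. Then $\mathcal L$ has a normalized restriction $(C_1,\dots,C_m)$ such that, for some fixed signs,*

$$\sum_ju_jC_j=\mathrm{Diag}\{\pm\theta_1^Tu,\dots,\pm\theta_K^Tu\}\quad\text{for all }u\in\mathbf R^m. \tag{18}$$

*Proof.* Identity (18) implies $\sum_jC_j^2=I$, so normalization is automatic. If $K=1$, choose $A\in\mathcal L$ and $v$ with $v^TAv=\pm1$, and take $B_j=(\theta_1)_jA$ and $V=v$.

Let $K\ge2$. Run the procedure on a tuple given by Lemma 4.1, and put $q=m(K-1)$. Since $c_m>6m^4(K-1)$, (17) gives

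$$p>3m^2(K-1)-1\ge(m+1)q.$$

$1^0$. Let $S$ be the compact set of unit vectors $u$ such that $u^Ta_i<0$ for at most $q$ indices $i$. We claim that $0\notin\operatorname{conv}S$. Otherwise, by Carathéodory's theorem, there is $u_0\in S$ such that $-u_0$ is a nonnegative combination of at most $m$ points of $S$. Then $u_0^Ta_i$ is positive for at most $mq$ indices and negative for at most $q$ indices. This is impossible, since it is nonzero for at least $p>(m+1)q$ indices.

Consequently, the open cone $\mathcal O=\{b:u^Tb>0\text{ for all }u\in S\}$ is nonempty. (It is $\mathbf R^m$ if $S$ is empty.)

$2^0$. After any $q$ or fewer indices are deleted, every $b\in\mathcal O$ is a nonnegative combination of the remaining $a_i$. If not, Farkas' lemma gives a unit vector $u$ with $u^Tb<0$ and $u^Ta_i\ge0$ for all remaining $i$. Such a vector belongs to $S$, contrary to $b\in\mathcal O$. By Carathéodory's theorem for cones, the combination needs at most $m$ terms.

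$3^0$. Choose $a\in\mathcal O$ that is orthogonal to none of the $\theta_\nu$, and change the signs of the $\theta_\nu$ so that $a^T\theta_\nu>0$. For large $\rho>0$, all the vectors

$$b_\nu=(I+\rho aa^T)\theta_\nu$$

lie in $\mathcal O$. Apply $2^0$ to $b_1,\dots,b_K$ in turn, each time deleting the at most $q$ indices already used. We obtain disjoint index sets $J_\nu$ and weights $\lambda_i\ge0$ with $b_\nu=\sum_{i\in J_\nu}\lambda_ia_i$.

Let $V$ have the columns $\sum_{i\in J_\nu}\sqrt{\lambda_i}\,v_i$, $\nu\le K$. Then $V^TA(u)V=\mathrm{Diag}\{b_1^Tu,\dots,b_K^Tu\}$. Define $B_j\in\mathcal L$ by

$$\sum_ju_jB_j=A\big((I+\rho aa^T)^{-1}u\big).$$

The matrices $C_j=V^TB_jV$ satisfy (18). □

### 4.3. Proof of Theorem 4.1

The directions $\theta_\nu$ are chosen by random coding. The required estimate is proved in the appendix.

**Lemma 4.2.** *Let $m,N,K$ be positive integers with $K\ge N/(36m^6)$. There are unit vectors $\theta_1,\dots,\theta_K\in\mathbf R^m$ such that, for $g\sim\mathcal N(0,I_m)$,*

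$$q_\epsilon\big(\max_\nu|\theta_\nu^Tg|\big)\ge\sqrt{\big[w^2(m,N,\epsilon)-O(1)\ln(m+1)\big]_+}-O(1).$$

We may assume $W\ge2$. Let $M=\lceil W^4\rceil$. There is $m\le\min\{M,D\}$ with $w^2(m,N_m,\epsilon)\ge W^2-1$. Indeed, if the maximum defining $W$ is attained at some $m_*>M$, then Lemma 2.2(iii) gives

$$w^2(M,N_M,\epsilon)\ge2\ln(N_M/\epsilon)-1\ge2\ln(N_{m_*}/\epsilon)-1\ge W^2-1.$$

For this $m$, the number $K$ in Proposition 4.2 is at least $N_m/(36m^6)$ by (8). Apply that proposition to the vectors from Lemma 4.2. The resulting diagonal restriction has quantile at least

$$\sqrt{[W^2-O(1)\ln W]_+}-O(1)\ge W-O(1).$$

This proves Theorem 4.1 and, by Lemma 2.1, completes the proof of Theorem 2.1. □

## 5. Consequences and special cases

### 5.1. Proof of Corollary 2.1

Item (i) follows from (9) and Lemma 2.2(iv), and (iii) follows from (ii).

To prove (ii), let $H=\max_{m\le D}\min\{m,2\ln c_m\}$. The square of (5) lies between $(1-1/e)H$ and $H$. For each $k$, treating $m\le k$ and $m>k$ separately gives $H\le2[k+\ln(1+c_{k+1})]$. For $k=\lfloor H\rfloor$, either $c_{k+1}=0$ or $2\ln c_{k+1}\le H$. Therefore

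$$H/2\le h(\mathcal L)\le3H/2+\ln2.$$

A $1\times1$ restriction shows that $\Upsilon_{\mathcal L}(\epsilon)\ge\mathrm{ErfInv}(\epsilon/2)\ge O(1)\sqrt{\ln(1/\epsilon)}$. This bound absorbs the additive constants in (9), and the Gaussian case now follows from Lemma 2.2(iv).

For bounded perturbations, replace each $C_l$ in a normalized restriction with $r$ copies of $C_l/\sqrt r$, and use independent random signs. Letting $r\to\infty$, the central limit theorem gives $\Upsilon^{\rm b}_{\mathcal L}(\epsilon)\ge\Upsilon_{\mathcal L}(\epsilon)$.

For the reverse estimate we use two facts from [3] about a normalized restriction, an admissible bounded $\zeta$, and a standard Gaussian $g$. First, by convex dominance [3, Proposition 5.2(v),(vi)],

$$\mathbf E\Big\|\sum_l\zeta_lC_l\Big\|\le\sqrt{\pi/2}\;\mathbf E\Big\|\sum_lg_lC_l\Big\|.$$

Second, if $\|\sum_l\zeta_lC_l\|\le\Upsilon_0$ with probability at least $3/4$, then $q_\epsilon(\|\sum_l\zeta_lC_l\|)\le\Upsilon_0+4\sqrt{\ln(4/(3\epsilon))}$ [3, Corollary 3.1].

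By (11), the Gaussian expectation is at most $\Upsilon_{\mathcal L}(1/2)+1$. By Markov's inequality we may therefore take $\Upsilon_0=4\sqrt{\pi/2}\,(\Upsilon_{\mathcal L}(1/2)+1)$. □

### 5.2. Sums of arrows

A single layer already gives a bound with small explicit constants.

**Proposition 5.1.** *Let $\mathcal L$ admit a representation (6), and let $0\le s<t$ satisfy*

$$\mathrm{Prob}\{\chi_k^2>s^2\}+2c\Big(1+\frac{t^2}{(t-s)^2}\Big)e^{-t^2/2}\le\epsilon, \tag{19}$$

*where $\chi^2_k$ is a chi-square variable with $k$ degrees of freedom. Then $\Upsilon_{\mathcal L}(\epsilon)\le t$.*

*Proof.* Let $X$ be the Gaussian series of a normalized restriction. As in §3.2, it has a compression $X'$ to a subspace of codimension at most $c$ that depends on at most $k$ Gaussian coordinates. By (10), $\mathrm{Prob}\{\|X'\|>s\}\le\mathrm{Prob}\{\chi_k^2>s^2\}$. The probability that $\|X\|>t$ and $\|X'\|\le s$ is bounded by (12a) with $\eta=1-s/t$. □

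### 5.3. Sparsity patterns

Let $\mathcal L$ consist of all symmetric matrices supported on the edges of a graph, with loops allowed. Let $\nu\ge1$ be the largest number of pairwise vertex-disjoint edges, counting loops as edges. Then

$$\big|\Upsilon_{\mathcal L}(\epsilon)-\sqrt{2\ln(\nu/\epsilon)}\big|\le O(1).$$

Thus the matching number is the only feature of a sparsity pattern that matters.

Indeed, deleting the vertices of a maximum matching gives $c_1\le2\nu$. Now let $m=\lceil\nu/2\rceil$ and $\dim\mathcal L|_E<m$. Among the matrices supported on the matching, those vanishing on $E$ form a space of dimension at least $\nu/2$. One of them is nonzero on at least $\nu/2$ edges, and so has rank at least $\nu/2$. Hence $c_m\ge\nu/4$. It remains to apply Lemma 2.2(iii) and Theorem 2.1.

### 5.4. Anticommuting matrices

For every $p\ge1$ there are $D=2p$ anticommuting symmetric involutions of size $n=2^{p+1}$, namely the real forms of the standard Hermitian Clifford generators. Let $\mathcal L$ be their span. Every nonzero element of $\mathcal L$ is invertible, so $n/2\le c_m\le n$ for $m\le D$. Since $m(1-n^{-2/m})$ increases with $m$, the square of (5) lies in $[p,\,p+\ln2]$. Therefore

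$$|\Upsilon_{\mathcal L}(1/2)-\sqrt p\,|\le O(1).$$

Here both of the usual estimates have the wrong leading constant: counting parameters gives $\sqrt D=\sqrt{2p}$, and the matrix size gives $\sqrt{2\ln n}\sim\sqrt{(2\ln2)\,p}$.

This example also shows the role of the nominal matrix. Every $B\in\mathcal L$ satisfies $B^2=\|B\|^2I$. If we insist on $B_0=I$, the premise of (3) gives $\mathbf E\|\sum_l\zeta_lB_l\|^2\le1$, and a factor independent of $p$ suffices.

## 6. Numerical illustration

For the arrow structure (4) with Gaussian perturbations, Theorem 4.2 of [3] provides the factor $4+\mathrm{ErfInv}(\epsilon)$. Table 1 compares it with Proposition 5.1 for $c=k=1$. Each row can be checked by substituting $s$ and $t$ into (19). The admissible uncertainty level is inversely proportional to the factor, so it increases by 36–54% in these cases, without any simulation.

**Table 1.** Safety factors for the arrow structure.

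| $\epsilon$ | Factor from [3] | Factor $t$ from (19) | Auxiliary $s$ | Lower bound $\mathrm{ErfInv}(\epsilon/2)$ |
|---|---|---|---|---|
| $10^{-2}$ | 6.33 | 4.10 | 3.0 | 2.57 |
| $10^{-4}$ | 7.72 | 5.25 | 4.2 | 3.89 |
| $10^{-6}$ | 8.75 | 6.15 | 5.0 | 4.89 |
| $10^{-10}$ | 10.36 | 7.60 | 6.6 | 6.46 |

## Appendix A. Remaining proofs

Throughout, $\ell=\ln(1/\epsilon)\ge\ln2$.

**Proof of Lemma 2.2.** Write $\beta=\beta_m$ and $y=N^{2/m}$.

(i), (ii): If $\beta\le y$, then $\tau=\beta/y$ and $w^2=m(\beta-\tau)$. Hence $w^2+m\tau=m\beta$ and

$$w^2+m\phi(\tau)=m\phi(\beta)+m\ln y=2\ln(N/\epsilon).$$

If $\beta>y$, then $\tau=1$, (i) is the definition of $w$, and $w^2+m=m\beta-m\ln(\beta/y)\le m\beta$.

(iii): By (i), the number in question is $m\phi(\tau)$. The first bound follows from $1/y\le\tau\le1$ and $\phi(e^{-a})\le a^2/2$ for $a\ge0$. If $m\ge2w^2$, then (ii) gives $1-\tau\le w^2/m\le1/2$, and $\phi(\tau)\le(1-\tau)^2$ in this range.

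(iv): Since $\phi((1+a)^2)\ge a^2$ for $a\ge0$, we have $\sqrt\beta\le1+\sqrt{2\ell/m}$. Also $w_0\le\sqrt m$. If $\beta\le y$, then $w=\sqrt\beta\,w_0$, and the claim follows. Otherwise $w^2=2\ell+m\ln y$, and the inequalities $1-1/y\le\ln y\le\sqrt y\,(1-1/y)$ give

$$w_0^2\le w^2\le2\ell+\sqrt\beta\,w_0^2\le(w_0+\sqrt{2\ell})^2.\qquad\square$$

**Proof of Lemma 3.2.** Put $y_m=\max\{\beta_m,\bar W^2/m\}$, so that $m\phi(y_m)\ge2\ell$. For each $y\ge1$,

$$\Lambda_m(y)=y^{-m/2}\exp\{(1-1/y)R_m/2\}$$

is a nonnegative martingale in $m$ with mean 1. Suppose that (15) fails at $m$, that is, $R_m>(1+\varkappa)my_m$. Then $\Lambda_m(y)$ increases in $y$ on $[y_m,(1+\varkappa)y_m]$, and on this interval

$$\Lambda_m(y)\ge\Lambda_m(y_m)\ge\epsilon^{-1}\exp\{\varkappa m(y_m-1)/2\}. \tag{20}$$

$1^0$. If $m\le\bar W^2/4$, then $m(y_m-1)\ge3\bar W^2/4$, so the right-hand side of (20) is at least $\epsilon^{-1}e^{9\bar W}$. By Markov's inequality, the probability of a failure at some such $m$ is at most $\epsilon\bar W^2e^{-9\bar W}/4\le\epsilon/4$.

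$2^0$. For $m>\bar W^2/4$, let $\mu$ be the probability measure on $[1,\infty)$ with $\mu([y,\infty))=y^{-1/\varkappa}$. Since $\varkappa\le1$ and $\varkappa^2m\ge4$,

$$\mu([y,(1+\varkappa)y])\ge\tfrac12y^{-1/\varkappa}\ge\tfrac12e^{-(y-1)/\varkappa}\ge\tfrac12e^{-\varkappa m(y-1)/4}.$$

Further, $m(y_m-1)^2\ge2m\phi(y_m)\ge4\ell>1$, whence $m(y_m-1)>\sqrt m>\bar W/2$. By (20), a failure at $m$ implies

$$\int\Lambda_m\,d\mu\ge\frac1{2\epsilon}e^{\varkappa m(y_m-1)/4}\ge\frac{e^3}{2\epsilon}.$$

The left-hand side is a nonnegative martingale with mean 1. By the maximal inequality, it ever reaches this level with probability at most $2e^{-3}\epsilon<\epsilon/4$. □

**Proof of Lemma 4.2.** Let $w$ and $\tau$ be as in Lemma 2.2, and set

$$s^2=w^2+m\tau,\qquad z=m\tau/s^2,\qquad\psi(r)=\tfrac m2\phi(r^2/m),\qquad\epsilon_1=e^{-\psi(s)},\qquad\epsilon_2=Nz^{m/2}.$$

Since $2\psi(s)=w^2+m\phi(\tau)+m\ln z$, Lemma 2.2(i) gives $\epsilon_1\epsilon_2=\epsilon$. Lemma 2.2(ii) gives $s\ge\sqrt m$ and $\epsilon_1\ge\epsilon$, so $\epsilon_2\le1$.

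$1^0$. *The radius.* By Stirling's formula, the density of $|g|$ at $r$ is at least $\gamma(\sqrt m/r)e^{-\psi(r)}$ for an absolute constant $\gamma\in(0,1)$. The function $\psi$ is convex, and for $r\ge\sqrt m$,

$$\psi'(r)=r-m/r\ge r-\sqrt m\ge\ln(r/\sqrt m).$$

If $s\ge\sqrt m+2$, it follows that the density is at least $\gamma e^{-\psi(s)}$ on $[s-2,s-1]$. If $s<\sqrt m+2$, use the interval $[\sqrt m,\sqrt m+1]$ instead. On it, $\psi\le1$ and the density is at least $\gamma/(2e)$. In both cases

$$\mathrm{Prob}\{|g|\ge s-2\}\ge\gamma\epsilon_1/6. \tag{21}$$

$2^0$. *The angle.* Let $\theta$ be uniform on the unit sphere of $\mathbf R^m$, and let $v$ be a unit vector. For $0<z'\le1$,

$$\mathrm{Prob}\{(\theta^Tv)^2\ge1-z'\}\ge(z')^{m/2}/(2m).$$

This is trivial for $m=1$. For $m\ge2$, the variable $1-(\theta^Tv)^2$ has the beta distribution with parameters $(m-1)/2$ and $1/2$. Its density at $y$ is at least $y^{(m-3)/2}/\pi$, and integration gives the bound.

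Put $Q=72m^7$ and $z'=\min\{1,Q^{2/m}z\}$, and draw $\theta_1,\dots,\theta_K$ independently and uniformly. If $z'<1$, then $K(z')^{m/2}/(2m)\ge\epsilon_2$, and so

$$\mathrm{Prob}\{\max_\nu(\theta_\nu^Tv)^2\ge1-z'\}\ge1-e^{-\epsilon_2}\ge\epsilon_2/2. \tag{22}$$

If $z'=1$, this probability is 1.

$3^0$. Let $Z=\max_\nu|\theta_\nu^Tg|$ and $t=s\sqrt{1-z'}-2$. Apply (22) conditionally on $g$, with $v=g/|g|$, and then use (21). We get $\mathrm{Prob}\{Z\ge t\}\ge\gamma\epsilon/12$. The same inequality holds for some fixed choice of the $\theta_\nu$. For that choice $Z$ is a 1-Lipschitz function of $g$, so (11) yields $q_\epsilon(Z)\ge t-O(1)$.

Finally, $(2/m)\ln Q$ is bounded by an absolute constant, and therefore

$$s^2(1-z')\ge w^2-m\tau(Q^{2/m}-1)\ge w^2-O(1)\ln(m+1).\qquad\square$$
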